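# Conditionally Calibrated Conformal Predictive Systems for Arbitrary Forecasters Under Distributional Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized conformal predictive systems issue a band of CDFs that contains an exactly calibrated forecast. We determine which of the standard notions of calibration can be guaranteed around an arbitrary base forecaster at a polynomially small cost in band thickness and CRPS. Threshold and quantile calibration can, jointly and at all thresholds and levels, at cost $\widetilde O(n^{-1/5})$. The guarantee is exact in finite samples under an unknown shift from a model class, and needs neither estimated weights nor a target sample. A time-averaged version holds for arbitrary data sequences. For isotonic calibration and auto-calibration, the optimal cost is of order $(\log n)^{-2}$ even for i.i.d. data. Under an unknown shift, their bands must be at least this thick even when no accuracy is required.

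## 1 Introduction

A predictive system is a band of CDFs that is guaranteed to contain a calibrated forecast. Classical conformal predictive systems [3] guarantee probabilistic calibration, which is an unconditional property. Decisions usually need conditional properties. An event that is given probability $0.1$ should occur in a tenth of such cases, and a predicted quantile should have the right coverage given its value. These properties are *threshold calibration* and *quantile calibration* [4, 6].

Allen et al. [1] showed that every in-sample calibrated procedure yields a generalized conformal predictive system (GCPS) with the matching out-of-sample guarantee. Jonkers and Ziegel [2] extended this principle to shifts whose weights are known or confined to a box. They asked which procedures can be wrapped in this way, and how much of exchangeability can be given up.

Both papers obtain conditional guarantees from binning or from isotonic distributional regression (IDR). Neither is suited to a general distributional forecaster. Binning has to partition the infinite-dimensional space of CDFs. IDR with the stochastic order gives a vacuous band when the test forecast crosses all the other forecasts, and IDR with a scalar index discards everything but the index. Recalibrating each threshold separately produces functions that need not be monotone [8]. To our knowledge, it was open whether exact conditional calibration is compatible with preserving the accuracy of a general forecaster at any polynomial rate.

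We show that the answer depends on the notion of calibration. The dividing line lies directly below isotonic calibration in the hierarchy of [1].

**Contributions.** (i) We construct a predictive system that contains a single CDF that is exactly threshold and quantile calibrated. It matches any base forecaster up to $\widetilde O(n^{-1/5})$ and is valid under an unknown shift from a model class. (ii) We show that the same construction is exactly valid, on average over time, for every data sequence. (iii) We prove that isotonic calibration and auto-calibration cost $\Theta((\log n)^{-2})$, and that conditioning on two thresholds at a time is already this expensive.

## 2 Problem setup

**Data and goal.** We observe $Z_i=(X_i,Y_i)\in\mathcal X\times[0,1]$ for $i\le n$, and a test covariate $X_{n+1}$. Real outcomes can be mapped into $[0,1]$ by a continuous, strictly increasing function, which turns the CRPS into a threshold-weighted CRPS. A *base forecaster* is a fixed measurable map $x\mapsto H_x$ into the CDFs on $[0,1]$. Nothing is assumed about its quality.

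**Notions of calibration.** For a random CDF $F$ and an outcome $Y$, we consider the following properties.

- *Threshold calibration (TC):* $\mathbb P(Y\le y\mid F(y))=F(y)$ for all $y$.
- *Quantile calibration (QC):* $\mathbb P(Y<q\mid q)\le u\le\mathbb P(Y\le q\mid q)$ for all $u\in(0,1)$, where $q=F^{-1}(u)$.
- *Isotonic calibration (IC):* $\mathbb P(Y>y\mid\mathcal A(F))=1-F(y)$ for all $y$, where $\mathcal A(F)$ is the $\sigma$-lattice generated by $F$ under the stochastic order [5].
- *Auto-calibration (AC):* $\mathbb P(Y\le y\mid F)=F(y)$ for all $y$.
- *Cross-threshold calibration (XC):* for all $y,y'$, the error $\mathbf 1\{Y\le y\}-F(y)$ has mean zero and is uncorrelated with $F(y')$.

AC implies IC, IC implies TC and QC, and QC implies probabilistic calibration [1, 5, 7]. We introduce XC as a weak consequence of $\mathbb P(Y\le y\mid F(y),F(y'))=F(y)$. It also follows from AC.

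**Definition 1 (Validity and cost).** Let $\Pi=(\Pi_\ell,\Pi_u)$ be a possibly randomized band for a test point $(X,Y)$. It *contains a calibrated CDF* if, on an extension of the probability space, there is a random CDF $F^\star$ that is calibrated for $Y$ and satisfies $\Pi_\ell\le F^\star\le\Pi_u$ almost surely. Write $\mathrm{CRPS}(F,Y)=\int_0^1(F(y)-\mathbf 1\{Y\le y\})^2dy$, and define the thickness and the worst-case score by
$$\Delta(\Pi)=\int_0^1(\Pi_u-\Pi_\ell)\,dy,\qquad \mathrm{CRPS}^+(\Pi,Y)=\int_0^1\max_{\Pi_\ell(y)\le u\le\Pi_u(y)}(u-\mathbf 1\{Y\le y\})^2\,dy .$$
The *cost* of $\Pi$ is
$$\mathbb E\,\Delta(\Pi)+\big(\mathbb E\,\mathrm{CRPS}^+(\Pi,Y)-\mathbb E\,\mathrm{CRPS}(H_X,Y)\big)_+ .$$

As in [1, 2], $F^\star$ may depend on $Y$ and on the true weights, while the band may not. A small cost means that the band is thin and that every crisp forecast taken from it is nearly as accurate as $H$.

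**Unknown weights.** Let $\mathcal V$ be a set of $m$ functions $\mathcal X\to[1/B,1]$, and let $\Gamma\ge1$. We take $Z_1,\dots,Z_n$ i.i.d. from $P$ and an independent test point $Z_{n+1}\sim Q$. The ratio $r=dQ/dP$ is assumed to satisfy
$$c\,v(x)\le r(x,y)\le\Gamma c\,v(x)\qquad\text{for some unknown }v\in\mathcal V,\ c>0. \tag{1}$$
Thus the weights lie in one of $m$ weight-uncertainty boxes, and we do not know which. Below, $C$ denotes universal constants, $\lesssim$ hides such constants, and $n\ge2$.

## 3 Threshold- and quantile-calibrated predictive systems under distributional shifts

**Theorem 1 (Unknown shifts).** *For every $H,\mathcal V,\Gamma$ and $n$, there is a predictive system, computed from $Z_{1:n}$ and $X_{n+1}$, with the following properties for all $P,Q$ satisfying (1).*

*(i) It contains a CDF that is both threshold and quantile calibrated for $Y_{n+1}$.*

*(ii) Its cost is at most*
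$$CB\left[\left(\frac{B\log n\,\log(mn)}{n}\right)^{1/5}+\Gamma-1\right].$$

**Remark 1 (Logistic shifts).** Let $r\propto\exp(\theta^\top\phi(x))$ with $\|\phi\|\le1$ and an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le R$. A $1/n$-net of parameters gives (1) with $m\le(1+2Rn)^d$, $B=e^{2R}$ and $\Gamma=e^{2/n}$. Validity is then exact at cost $O_R((d\log^2n/n)^{1/5})$, without a confidence region for $\theta$.

**Remark 2 (Known weights).** A known bounded factor of $r$ can first be removed by rejection sampling, after which $n$ is the number of retained points. That factor need not be bounded away from zero.

No model for the shift is needed if calibration is averaged over time.

**Theorem 2 (Arbitrary sequences).** *For every $H$ and $n$, there is a randomized procedure that computes $\Pi_i$ from $Z_{1:i-1}$ and $X_i$ and has the following properties. Fix any data sequence and any $N$, and let $I$ be uniform on $\{1,\dots,N\}$. Then $\Pi_I$ contains a CDF that is both threshold and quantile calibrated for $Y_I$. For $N=n$, its cost is at most $C(\log^2n/n)^{1/7}$.*

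### 3.1 Construction

Both theorems use one sequential procedure. Its calibrated CDF is built from bins that change with the threshold. An observation moves between two bins only where their empirical CDFs agree, so its forecast stays monotone. This takes $O(K^3)$ bins at resolution $1/K$, although there are exponentially many CDFs at that resolution. The difficulty is to make the empirical CDFs agree exactly.

**Cells and bands.** Fix $K\ge3$ and cut points $0=q_0\le\dots\le q_K=1$, and put $\lambda_s=q_s-q_{s-1}$. Each outcome comes with a cell label $T_i\in\{1,\dots,K\}$ such that $q_{T_i-1}\le Y_i\le q_{T_i}$. Set
$$\rho=\frac{K-1}{K+1},\qquad \kappa=K\big(1+\log(4mK^3)\big),\qquad A=46BK^2\kappa\log K .$$

In round $i$ we choose a finitely supported distribution $\sigma_i$ over strictly positive probability vectors $p$ on the cells. For a function $g(p,t)$ belonging to that round, write $\bar g_i=\sum_p\sigma_i(p)g(p,T_i)$. The set of *light* cells and a damping factor are defined recursively by
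$$\mathcal L_i=\Big\{s:\sum_{j<i}(1-\bar\omega_j)\mathbf 1\{T_j=s\}<A\Big\},\qquad \omega_i(p)=\big(1-8K\,p(\mathcal L_i)\big)_+ .$$
The sets $\mathcal L_i$ decrease with $i$.

Draw $p\sim\sigma_i$ and write $p_{\le s}=p_1+\dots+p_s$. With probability $\rho^2\omega_i(p)/\Gamma$, issue the *narrow band*
$$\big[p_{\le s-1}-2/K,\ p_{\le s}+2/K\big]\cap[0,1]\qquad\text{for }y\in[q_{s-1},q_s). \tag{2}$$
Otherwise issue the vacuous band $[0,1]$. It remains to specify $\sigma_i$.

**Paths and routes.** A *path* is an integer sequence $0=k_0\le\dots\le k_K=K$. In cell $s$ it uses the *edge* $(s,k_{s-1},k_s)$. A *route* is a pair $(k,t)$ with $k_t>k_{t-1}$, where $t$ stands for the cell of the outcome.

Each edge $(s,a,b)$ has up to three *arcs*, one for each of the cases $t<s$, $t=s$ and $t>s$. Their *shares* are
$$a/K,\qquad (b-a)/K,\qquad (K-b)/K,$$
and arcs of share zero are omitted. A route uses exactly one arc in every cell.

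When $\omega_i(p)>0$, let $p'$ be $p$ conditioned on the complement of $\mathcal L_i$. Draw independent $U_j$ uniform on $((j-1)/K,j/K]$ for $j\le K$, and let $\mu_{p'}$ be the law of the path $k_s=\#\{j:U_j\le p'_{\le s}\}$. Then $\mathbb E k_s=Kp'_{\le s}$ and $|k_s-Kp'_{\le s}|\le1$. For $t\notin\mathcal L_i$, define the probability distribution
$$\nu_{p',t}(k)=\mu_{p'}(k)\,\frac{k_t-k_{t-1}}{Kp'_t}.$$

**Tests.** A *test* is a pair of functions $f(p,t),h(p,t)\in[0,1]$, known before the outcome, such that $\sum_tp_tf(p,t)\le\sum_tp_th(p,t)$ for all $p$. In the table below, $v=v(X_i)$, $\omega=\omega_i(p)$ and $\mathcal L=\mathcal L_i$. Further, $\xi_s$ is the average of $H_{X_i}$ over $[q_{s-1},q_s)$, or zero if that interval is empty. Terms with the factor $\omega=0$ are zero.

| Test | One for each | $f$ | $h$ |
|---|---|---|---|
| 1 | $v$, arc | $v\omega\mathbf 1\{t\notin\mathcal L\}\,\nu_{p',t}\{k:(k,t)\text{ uses the arc}\}$ | $\sum_{t'}p_{t'}f(p,t')$ |
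| 2 | $v,s$ | $v\omega p_s\mathbf 1\{s\notin\mathcal L\}$ | $v\omega\mathbf 1\{t=s\notin\mathcal L\}$ |
| 3 | $v,s$ | $v\omega p'_s\mathbf 1\{t\in\mathcal L\}$ | $v(1-\omega)\mathbf 1\{t=s\}/(4K)$ |
| 4 | $s$ | $(1-\omega)p_s\mathbf 1\{s\in\mathcal L\}$ | $(1-\omega)\mathbf 1\{t=s\in\mathcal L\}$ |
| 5 | $s$ | $\mathbf 1\{t=s\}$ | $p_s$ |
| 6 | | $\sum_s\lambda_sp_s$ | $\lambda_t$ |
| 7 | $v$ | $v\sum_s\lambda_s(p_{\le s}-\mathbf 1\{t\le s\})^2$ | $v\sum_s\lambda_s(\xi_s-\mathbf 1\{t\le s\})^2$ |

Test 3 qualifies because $\omega>0$ implies $p(\mathcal L)=(1-\omega)/(8K)$ and $p'_s\le2p_s$. Test 7 qualifies because the Brier score is proper. In the other rows the two means are equal. There are at most $4mK^3$ tests.

**Lemma 1 (Passing the tests).** *The $\sigma_i$ can be chosen from the past and $X_i$ so that, for every data sequence, every $N$ and every test,*
$$\rho\sum_{i\le N}\bar f_i\le\sum_{i\le N}\bar h_i+\kappa. \tag{3}$$

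This completes the procedure. Test 1 makes the observed flow of routes, slightly scaled down, fit underneath an exactly calibrated flow. The gap between the two is itself a flow. We fill it with the probability mass on which the band is vacuous.

**Remark 3 (Computability).** Choosing $\sigma_i$ means approximately solving a zero-sum game in which one player has $K$ actions and the other can answer any mixed action by copying it. Multiplicative weights does this with polynomially many evaluations of the tests, and Test 1 is evaluated by dynamic programming over $U_1,\dots,U_K$. The CDF $F^\star$ never has to be computed.

## 4 The cost of stronger notions of calibration

No method can extend Theorem 1 to the next level of the hierarchy. This remains true if containment may fail with a small probability $\alpha$, as in [2, Theorem 2].

**Theorem 3 (Logarithmic cost).** *Let "calibrated" mean any one of IC, AC and XC. There is $c_0>0$ such that, for all large $n$, there are a finite $\mathcal X$, a law $P_0$ with conditional CDF $H$, and a set $\mathcal V$ of $O(\log n)$ functions $\mathcal X\to\{1/2,1\}$ for which (a) and (b) hold.*

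*(a) (No shift.) Suppose that a predictive system contains a calibrated CDF with probability at least $1-\alpha$ under every i.i.d. law. Then its cost under $P_0$ is at least $c_0(\log n)^{-2}-\alpha$.*

*(b) (Unknown shift.) Suppose that it does so for every $P$ and every shift $dQ/dP\propto v\in\mathcal V$. Then $\mathbb E\,\Delta(\Pi)\ge c_0(\log n)^{-2}-\alpha$ under $P=Q=P_0$.*

*(c) (Matching bound.) For every $\mathcal X$ and every base forecaster, some predictive system contains an auto-calibrated CDF and has cost at most $C(\log n)^{-2}$ under every i.i.d. law.*

Part (b) makes no demand on accuracy. For the same class $\mathcal V$, Theorem 1 gives thickness $\widetilde O(n^{-1/5})$. By (a) and (c), reaching cost $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ observations for IC, AC and XC. For TC and QC, $\widetilde O(\varepsilon^{-5})$ observations suffice.

## 5 Conclusion

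Any distributional forecaster can be given exact threshold and quantile calibration guarantees at a polynomially small cost, under unknown shifts and on arbitrary sequences. For isotonic calibration and auto-calibration the cost is logarithmic, so no refinement of binning or IDR that keeps those guarantees can achieve a polynomial rate in general.

**Limitations.** We do not claim that the exponents $1/5$ and $1/7$ are optimal, and the constants are too large for direct use. The band is vacuous with a small probability, which is included in the cost. Theorem 2 averages over time and over the procedure's randomization, and it assumes that the data do not react to that randomization.

## Appendix overview

Appendix A discusses earlier work and the ideas that we borrow. Appendix B proves Lemma 1 and Theorems 1 and 2. Appendix C proves Theorem 3.

## A Related work

The closest results are those on GCPS [1, 2]. Venn and Venn–Abers predictors give exact conditional guarantees for a single probability or functional [9, 10]. The representation of covariate shift as a weighted draw of the test index is from [11]. Protection against a whole class of shifts appears for coverage in [12] and for approximate calibration in [13].

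Approximate calibration of distributional forecasts is studied in [14, 15, 16]. In particular, Marx et al. [15] combine vanishing calibration error with vanishing regret on arbitrary sequences. These results do not provide an exactly calibrated CDF inside a band announced in advance.

Lemma 1 is an instance of the minimax argument behind defensive forecasting [17, 18]. Rounding a forecast after seeing a binary outcome is used in [19, 21], and closeness to exactly calibrated binary forecasts is studied in [20, 21]. The new step in our upper bounds is the flow completion in Proposition 1.

Peng [22] proves super-polynomial lower bounds for adversarial multiclass calibration. Theorem 3 concerns independent data and includes the weaker notions IC and XC. Its reduction to a finite population is a standard device [23]. Part (c) uses randomized truncation as in [24].

## B Proofs of the upper bounds

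### B.1 Proof of Lemma 1

Give each test the capital $W_i=\prod_{j\le i}(1+\bar g_j)$, where $g=(f-h)/K$. In round $i$, let $G(p,t)$ be the average of the functions $g$ over all tests, weighted by their current capitals. Then $|G|\le1$ and $\sum_tp_tG(p,t)\le0$.

Put $\eta_i=1/(i(i+1))$. Consider the convex hull of the vectors $G(p,\cdot)$, with $p$ rational and strictly positive. It meets the open convex set $\{z:\max_tz_t<\eta_i\}$. Otherwise separation would give a probability vector $\pi$ with $\sum_t\pi_tG(p,t)\ge\eta_i$ for all such $p$. This is impossible, since that sum is at most $\|\pi-p\|_1$.

Let $\sigma_i$ be the first rational mixture, in a fixed enumeration, whose average vector lies in this open set. This choice is measurable. The total capital grows by a factor of at most $1+\eta_i$ in round $i$, so every test has $W_N\le4emK^3$.

Now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $\bar g_i^2\le(\bar f_i+\bar h_i)/K^2$. This gives
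$$(1-1/K)\sum\bar f_i\le(1+1/K)\sum\bar h_i+\kappa,$$
and (3) follows. ∎

### B.2 Exact calibration by completing a flow

**Proposition 1 (In-sample validity).** *Fix a data sequence of length $N$, a function $v\in\mathcal V$, and weights $r_i\in[v_i,\Gamma v_i]$, where $v_i=v(X_i)$. Let $\mathbb P(I=i)\propto r_i$, independently of the procedure's randomization. Then $\Pi_I$ contains a CDF that satisfies TC and QC for $Y_I$.*

*Proof.* Regard each pair $(i,p)$ as an atom of mass $r_i\sigma_i(p)$ with outcome $Y_i$ and label $T_i$. We split the atoms into finitely many pieces and attach a CDF to each piece.

TC says that $\mathbb E[(\mathbf 1\{Y\le y\}-F(y))\varphi(F(y))]=0$ for all bounded measurable $\varphi$. QC is likewise a family of inequalities that are linear in the law of $(F,Y)$. Both are therefore preserved under mixtures, and it suffices to arrange the pieces into groups that each satisfy TC and QC.

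**Step A (splitting the mass).** If $T_i\notin\mathcal L_i$, take from the atom $(i,p)$ a *regular* piece of mass $\rho^2v_i\omega_i(p)\sigma_i(p)$. If $T_i\in\mathcal L_i$, take an *exceptional* piece of mass $v_i\omega_i(p)\sigma_i(p)$. All remaining mass is *free*. Put
$$R_s=\sum_iv_i\bar\omega_i\mathbf 1\{T_i=s\notin\mathcal L_i\},\qquad V_s=\sum_iv_i(1-\bar\omega_i)\mathbf 1\{T_i=s\}.$$
The free mass with label $s$ is at least $(1-\rho^2)R_s+V_s$. Call $s$ *heavy* if $s\notin\mathcal L_N$. For heavy $s$,
$$V_s\ge A/B=46K^2\kappa\log K. \tag{4}$$

**Step B (exceptional pieces).** Join an exceptional piece of mass $w$ with free mass $(K-1)wp'_s$ from each cell $s$. Give every member of this group the group's empirical CDF. The group is then auto-calibrated.

Its label distribution is $(1-1/K)p'+\delta_{T_i}/K$. This is within total variation distance $1/K+p(\mathcal L_i)\le2/K$ of $p$, so the group's CDF lies in the narrow band (2) of $p$.

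These groups draw only on heavy cells. By Test 3, their total demand on cell $s$ is at most
$$\frac{K-1}{\rho}\Big(\frac{V_s}{4K}+\kappa\Big)\le\frac{V_s}{2}+2K\kappa. \tag{5}$$

**Step C (a dominating balanced flow).** A route $(k,t)$ corresponds to the vertex sequence $(s,k_s,\mathbf 1\{t\le s\})$, $s=0,\dots,K$. The routes are exactly the directed paths from $(0,0,0)$ to $(K,K,1)$ in the acyclic network formed by the arcs. A measure on routes thus induces a flow. The *load* of a flow at $s$ is its total on the arcs with $t=s$.

Call a flow *balanced* if, on every edge, the masses of the arcs are proportional to their shares. Nonnegative combinations of balanced flows are balanced. The *ideal flow* of a path $k$ gives mass $(k_t-k_{t-1})/K$ to each route $(k,t)$, and it is balanced.

Spread each regular piece over the routes $(k,T_i)$ according to $\nu_{p',T_i}$. Write the resulting flow as $\rho^2\mathsf R$. The flow $\mathsf R$ has load $R_s$, and its value on an arc is $\sum_i\bar f_i$ for Test 1.

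The corresponding sums $\sum_i\bar h_i$ form a flow $\mathsf S$. For $t\notin\mathcal L_i$,
$$p_t\,\nu_{p',t}(k)=(1-p(\mathcal L_i))\,\mu_{p'}(k)\,(k_t-k_{t-1})/K,$$
and the paths charged by $\mu_{p'}$ do not jump in $\mathcal L_i$. Hence $\mathsf S$ is a nonnegative combination of ideal flows and is balanced. Its load $S_s$ equals $\sum_i\bar f_i$ for Test 2. Tests 1 and 2 give
$$\rho\mathsf R\le\mathsf S+\kappa\ \text{ on every arc},\qquad \rho S_s\le R_s+\kappa. \tag{6}$$
All paths used by $\mathsf R$ and $\mathsf S$ jump only in heavy cells.

We next absorb the additive term $\kappa$. For each edge $e=(s,a,b)$ used by $\mathsf R$, form the path that jumps

- from $0$ to $a$ in the last heavy cell before $s$,
- from $a$ to $b$ in cell $s$, and
- from $b$ to $K$ in the first heavy cell after $s$.

These heavy cells exist whenever the respective jump is nonzero. Weight the ideal flow of this path by the sum of the reciprocal shares of the arcs of $e$. Let $\mathsf U$ be the sum of these weighted flows over all such $e$. Then $\mathsf U$ is balanced and is at least $1$ on every arc used by $\mathsf R$.

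Since $\sum_{j\le K}1/j\le2\log K$, the weights of the edges in one cell sum to at most $6K^2\log K$. In a cell that is not heavy, only edges with $a=b$ occur, and their weights sum to at most $4K\log K$. A heavy cell receives load only from edges in itself, in the nearest heavy cell on each side, and in cells that are not heavy. The load of $\mathsf U$ is therefore at most $22K^2\log K$ at heavy cells, and it is zero elsewhere.

By (6), the balanced flow $\mathsf C=\rho(\mathsf S+\kappa\mathsf U)$ dominates $\rho^2\mathsf R$ on every arc.

**Step D (filling the gap).** The difference $\mathsf C-\rho^2\mathsf R$ is a nonnegative flow in an acyclic network, so it decomposes into a measure on routes. Its load vanishes outside the heavy cells. At a heavy cell $s$, by (6), its load is at most
$$(1-\rho^2)R_s+\kappa(1+22K^2\log K). \tag{7}$$
Since $1+2K\le K^2\log K$, inequality (4) shows that (5) and (7) sum to at most $(1-\rho^2)R_s+V_s$. There is thus enough free mass to carry out Step B and also to fill every route $(k,t)$ of the decomposition with free mass of label $t$.

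The regular mass and this added mass form one group, whose flow is exactly $\mathsf C$. Any free mass still unused receives the point mass at its own outcome, which is an auto-calibrated forecast.

**Step E (the CDFs of the routed group).** For an edge $e=(s,a,b)$ with positive flow, let $G_e$ be the CDF of the outcome within the mass passing through $e$. Because $\mathsf C$ is balanced, a fraction $a/K$ of this mass has $T<s$, and a fraction $b/K$ has $T\le s$. To a piece with path $k$, attach
$$F_k(y)=G_{(s,k_{s-1},k_s)}(y)\qquad\text{for }y\in[q_{s-1},q_s),$$
with $F_k=0$ below $0$ and $F_k=1$ from $1$ on.

For $y\in[q_{s-1},q_s)$ we have $\{T<s\}\subseteq\{Y\le y\}\subseteq\{T\le s\}$. Therefore
$$k_{s-1}/K\le F_k(y)\le k_s/K. \tag{8}$$
So $F_k$ is nondecreasing and right-continuous, and is a CDF. For a regular piece, $|k_s/K-p_{\le s}|\le1/K+p(\mathcal L_i)\le2/K$ for all $s$. By (8), its CDF lies in the narrow band of $p$.

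For $y\in[q_{s-1},q_s)$, the value $F_k(y)$ is the conditional probability of $\{Y\le y\}$ given the edge used in cell $s$. This proves TC.

For QC, fix $u\in(0,1)$. Each path has exactly one edge $e=(s,a,b)$ with $a/K<u\le b/K$, so these edges partition the group. Let $y\in[q_{s'-1},q_{s'})$.

- If $s'<s$, both $F_k(y)$ and $G_e(y)$ are at most $a/K<u$.
- If $s'>s$, both are at least $b/K\ge u$.
- If $s'=s$, they are equal.

Hence $F_k^{-1}(u)=G_e^{-1}(u)$. This is a function of $e$ and a $u$-quantile of $Y$ given $e$, which proves QC.

**Step F (containment).** In each atom $(i,p)$, the regular or exceptional piece makes up a fraction of at least $\rho^2\omega_i(p)/\Gamma$. This is the probability of issuing the narrow band. We can therefore couple the choice of piece with the choice of band so that the narrow band is issued only on those pieces. Let $F^\star$ be the CDF of the chosen piece. ∎

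All allocations above can be made proportionally, and the flow can be decomposed by choosing each next arc in proportion to its mass. With these rules, $F^\star$ depends measurably on the data.

### B.3 Thickness and accuracy

Let $\Delta_i$ and $D_i$ be the expectations, over the randomization in round $i$, of $\Delta(\Pi_i)$ and of $\mathrm{CRPS}^+(\Pi_i,Y_i)-\mathrm{CRPS}(H_{X_i},Y_i)$. Put $\Omega=\sum_{i\le N}(1-\bar\omega_i)$ and $i_0=\lceil33KA\rceil$.

**Proposition 2 (In-sample cost).** *For every data sequence and every $v\in\mathcal V$, both $\sum_{i\le N}\Delta_i$ and $\sum_{i\le N}v(X_i)D_i$ are at most $C\mathcal E$, where*
$$\mathcal E=N/K+(\Gamma-1)N+\kappa+\sum_{i\le N}\lambda_{T_i}+\Omega .$$
*Moreover:*

*(a) $\Omega\le5K\sqrt{NA}$.*

*(b) If $N\le i_0$, or if every cell occurs at least $i_0/(4K)$ times among $T_1,\dots,T_{i_0}$, then $\Omega\le i_0$.*

*Proof.* The band in round $i$ is vacuous with probability at most $4/K+(1-\bar\omega_i)+(\Gamma-1)$. This adds at most the same amount to $\Delta_i$ and to $D_i$.

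The narrow band has thickness at most $\sum_s\lambda_sp_s+4/K$. By Test 6, the first term, averaged over $\sigma_i$ and summed over $i$, is at most $2\sum_i\lambda_{T_i}+2\kappa$. This bounds $\sum_i\Delta_i$.

On $[q_{s-1},q_s)$, every value in the narrow band is within $p_s+2/K$ of $p_{\le s}$. There, $\mathbf 1\{Y_i\le y\}=\mathbf 1\{T_i\le s\}$ unless $T_i=s$. Applying Jensen's inequality to $H_{X_i}$ on each cell, the excess score of the narrow band is at most
$$\sum_s\lambda_s\big[(p_{\le s}-\mathbf 1\{T_i\le s\})^2-(\xi_s-\mathbf 1\{T_i\le s\})^2\big]+2\sum_s\lambda_sp_s+\frac4K+2\lambda_{T_i}.$$
By Test 7, the $v$-weighted total of the first sum is at most $(1-\rho)N+\kappa\le2N/K+\kappa$. This bounds $\sum_iv(X_i)D_i$.

For (a) and (b), the definition of $\mathcal L_i$ gives $\sum_i\bar h_i\le A+1$ in Test 4. Hence, for every $s$,
$$\sum_i\mathbb E_{p\sim\sigma_i}\big[(1-\omega_i(p))\,p_s\big]\mathbf 1\{s\in\mathcal L_i\}\le2(A+1+\kappa)\le3A-\kappa. \tag{9}$$

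(a) We have $(1-\omega_i(p))^2\le8K(1-\omega_i(p))\,p(\mathcal L_i)$. Summing (9) over $s$ gives $\sum_i(1-\bar\omega_i)^2\le24K^2A$. The Cauchy–Schwarz inequality gives the claim.

(b) The case $N\le i_0$ is trivial. Otherwise suppose that $s\in\mathcal L_{i_0}$. Then, in all rounds up to $i_0$,
$$(1-\omega_i(p))\,p_s\ge\min(1,8Kp_s)\,p_s\ge p_s-\frac1{32K}.$$
Test 5 gives $\sum_{i\le i_0}\mathbb E_{\sigma_i}p_s\ge i_0/(8K)-\kappa$. With (9), this yields $3i_0/(32K)\le3A$, a contradiction. So $\mathcal L_{i_0}$ is empty, and $\omega_i\equiv1$ from round $i_0$ on. ∎

### B.4 Proof of Theorem 1

Take $K=\lfloor(n/(B\log n\log(mn)))^{1/5}\rfloor$. If $K<3$, the vacuous band suffices, with $F^\star$ the point mass at $Y_{n+1}$. Otherwise $K^5\le n$ and $i_0\lesssim n/K$.

Attach independent uniform tie-breakers to all outcomes, and order the resulting pairs lexicographically. Among the first $n_0=\lfloor n/2\rfloor$ points, those of ranks $\lceil sn_0/K\rceil$, $s<K$, define the cut points and the labels of all other points.

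Insert the test point at a uniformly random position $I$ among the remaining $n-n_0$ points. This gives a sequence $Z'_1,\dots,Z'_N$ with $N=n-n_0+1$. Output $\Pi_I$, which uses only $X_{n+1}$, the cut points and the points before position $I$.

**Validity.** Condition on the first $n_0$ points. The joint law of $I$ and the sequence is $N^{-1}r(z'_i)\,P^{\otimes N}(dz')$. Given the sequence and its tie-breakers, we thus have $\mathbb P(I=i)\propto r(Z'_i)$. By (1), Proposition 1 applies with $r_i=r(Z'_i)/c$. Mixing over the data preserves TC and QC, which proves (i).

**Cost.** Since $\mathbb E_Pr=1$, we have $c\le B$ and $\mathbb E_P(r-cv)\le\Gamma-1$. Let $\varphi_i\le1$ be either $\Delta_i$ or $D_i$. Proposition 2 gives
$$\mathbb E\,\varphi_I=\frac1N\sum_i\mathbb E_P[r(Z'_i)\varphi_i]\le\frac{CB}{N}\,\mathbb E_P\mathcal E+\Gamma-1 .$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, all cells have $P$-probability in $[1/(2K),2/K]$, except with probability at most $2e^{-n_0/(32K^2)}$. For such cells, $\mathbb E_P\lambda_{T_i}\le2/K$. By a Chernoff bound, the condition of Proposition 2(b) then fails with probability at most $Ke^{-i_0/(16K)}$.

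Both failure probabilities are $O(1/K)$, and $\sum_i\lambda_{T_i}+\Omega\le2N$ always holds. Hence $\mathbb E_P\mathcal E\lesssim N(1/K+\Gamma-1)$, which proves (ii). ∎

### B.5 Proof of Theorem 2

Take $\mathcal V=\{1\}$, $B=\Gamma=1$, cells of equal length, and $K=\lfloor(n/\log^2n)^{1/7}\rfloor$. If $K<3$, use the vacuous band. Proposition 1 gives validity for every $N$. Since $A\lesssim K^3\log^2n$, Proposition 2(a) with $N=n$ gives
$$\mathcal E\lesssim n/K+K^{5/2}\sqrt n\,\log n\lesssim n/K.\qquad∎$$

## C Proof of Theorem 3

All norms and inner products refer to Lebesgue measure on $[0,1]$.

### C.1 Calibration on a finite population

Let $d=2\lceil112\log n\rceil$ and $\mathcal X=\{-1,1\}^d$. Let $\tau_l$ be the tent function on $[(l-1)/d,l/d]$ with slopes $\pm1$. It has height $1/(2d)$ and area $1/(4d^2)$. Put
$$H_x(y)=y+\sum_{l\le d}x_l\tau_l(y),\qquad \mathcal V=\{1\}\cup\{x\mapsto(3+x_l)/4:\ l\le d\}.$$
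Each $H_x$ is a 2-Lipschitz CDF with $H_x(1/2)=1/2$. Under $P_0$, the covariate $X$ is uniform and $Y\mid X\sim H_X$.

Call a population $(x^j,y^j)_{j\le n^3}$ *good* if the $y^j$ are distinct, at least a third of them exceed $1/2$, and
$$\int(H_{x^j}-H_{x^i})_+\ge\frac1{16d}\qquad\text{for all }i\ne j. \tag{10}$$
For a population drawn i.i.d. from $P_0$, this integral is a $\mathrm{Bin}(d,1/4)$ variable divided by $2d^2$. By Hoeffding's inequality, (10) fails with probability at most $n^6e^{-d/32}\le1/n$. The $y^j$ are i.i.d. uniform. So for large $n$, the population is good with probability at least $1/2$.

**Lemma 2 (Rigidity).** *Let $J$ be uniform on a good population, and let $F$ satisfy IC, AC or XC for $Y=y^J$. Then $\mathbb E\|F-H_{x^J}\|_2^2\ge\delta^2/15$, where $\delta=1/(40d)$.*

*Proof.* Write $\epsilon=\mathbb E\|F-H_{x^J}\|_2^2$. Call $F$ *close to $j$* if $\|F-H_{x^j}\|_1\le\delta$. By Markov's inequality, the probability $\pi$ that $F$ is not close to $J$ is at most $\epsilon/\delta^2$.

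Since $F$ is monotone and $H_{x^j}$ is 2-Lipschitz, a gap $\zeta$ at one point forces $\|F-H_{x^j}\|_1\ge\zeta^2/4$. As $\delta\le1/64$, closeness implies $|F-H_{x^j}|\le1/4$ on $[0,1]$.

*IC and AC.* Let $\mathcal B$ be the set of CDFs $G$ such that $\int(G-H_{x^i})_+\le\delta$ for some $i$ with $y^i>1/2$. This is an upper set in the stochastic order, so $\{F\in\mathcal B\}\in\mathcal A(F)$. The defining inequality of conditional expectation given a $\sigma$-lattice [5] yields
$$\mathbb E\big[(\mathbf 1\{Y>1/2\}-1+F(1/2))\,\mathbf 1\{F\in\mathcal B\}\big]\le0 .$$
Suppose that $F$ is close to $J$. Then $F(1/2)\ge1/4$. Also, by (10) and $1/(16d)>2\delta$, we have $F\in\mathcal B$ if and only if $Y>1/2$. The expectation is therefore at least $\frac14(\frac13-\pi)-\pi$. This gives $\pi\ge1/15$, and so $\epsilon\ge\delta^2/15$.

*XC.* Draw $Y'\sim F$, conditionally independently of $Y$ given $F$. By XC, $Y'$ has the same law as $Y$, so $Y'=y^{J'}$ for a random index $J'$. Also by XC,
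$$\mathbb E[g(Y)F(y')]=\mathbb E[g(Y')F(y')]$$
for every $y'$ and every indicator $g$ of a lower half-line, and hence for every bounded measurable $g$. The outcome determines the index, so expanding the square gives $\mathbb E\|F-H_{x^{J'}}\|_2^2=\epsilon$.

Thus $F$ is close to both $J$ and $J'$ with probability at least $1-2\epsilon/\delta^2$. On this event, (10) forces $J'=J$. But a close $F$ has no atom larger than $1/2$ in $[0,1]$, so the event has probability at most $1/2$. Hence $\epsilon\ge\delta^2/4$. ∎

### C.2 Parts (a) and (b)

For i.i.d. data from $P$, with test covariate $X$, put
$$\Psi(P)=\mathbb E\big[\|\Pi_u-H_X\|_2^2+\Delta(\Pi)\big]\in[0,2].$$
Draw a population from $P_0$, and let $\widehat P$ be the uniform law on it. Among $n+1$ draws from $\widehat P$, an index repeats with probability at most $1/n$. Given that none repeats, the draws are i.i.d. from $P_0$. Thus $\mathbb E\,\Psi(\widehat P)\le\Psi(P_0)+2/n$, and some good population has $\Psi(\widehat P)\le2\Psi(P_0)+4/n$.

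In both (a) and (b), the system is valid for i.i.d. data from this $\widehat P$. Its calibrated CDF satisfies $\mathbb E\|F^\star-\Pi_u\|_2^2\le\mathbb E\,\Delta(\Pi)+\alpha$. Lemma 2 then gives $\delta^2/15\le2\Psi(\widehat P)+2\alpha$. For large $n$, it follows that
$$\Psi(P_0)+\alpha\gtrsim(\log n)^{-2}. \tag{11}$$

**Part (a).** Under $P_0$, the test outcome has CDF $H_X$ given $X$ and the band. Hence
$$\mathbb E\,\mathrm{CRPS}^+(\Pi,Y)-\mathbb E\,\mathrm{CRPS}(H_X,Y)\ge\mathbb E\|\Pi_u-H_X\|_2^2 .$$
The cost is therefore at least $\Psi(P_0)$, and (11) applies.

**Part (b).** Take expectations under $P=Q=P_0$. Put $w=\mathbb E\,\Delta(\Pi)+\alpha$ and $G=\Pi_u-H_X$, and write $X^{(l)}$ for the $l$th coordinate of the test covariate.

Each of the three notions implies $\mathbb E F^\star(y)=\mathbb P(Y\le y)$. With no shift, this gives $\|\mathbb EG\|_1\le w$. Under the shift with ratio $1+x_l/3$, it gives
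$$\big\|\mathbb EG+\tfrac13\mathbb E[X^{(l)}G]\big\|_1\le\tfrac43w .$$
So $\|\mathbb E[X^{(l)}G]\|_1\le7w$ for every $l$. By the form of $H$,
$$|\mathbb E\langle H_X,G\rangle|\le w+d\cdot\frac{7w}{2d}=\tfrac92w .$$

Each notion also implies $\mathbb E\langle F^\star,F^\star-\mathbf 1\{Y\le\cdot\}\rangle=0$. The map $u\mapsto u(u-b)$ is 2-Lipschitz on $[0,1]$ for $b\in\{0,1\}$, so
$$\mathbb E\langle\Pi_u,G\rangle=\mathbb E\langle\Pi_u,\Pi_u-\mathbf 1\{Y\le\cdot\}\rangle\le2w .$$
Subtracting gives $\mathbb E\|G\|_2^2\le\frac{13}{2}w$. Hence $\Psi(P_0)\le\frac{15}{2}w$, and (11) applies. ∎

### C.3 Part (c)

We may assume $n\ge2^{10}$. Now let $d=\lfloor(\log_2n)/10\rfloor$. We bin the observations by an unbiased random quantization of $H_x$.

Draw independent $M_1,\dots,M_d$ with $\mathbb P(M_j\ge g)=(2/3)^g$ for $g\ge0$, shared by all observations. For each observation separately, draw independent $U_j$ uniform on $((j-1)/d,j/d]$, and put $z_j=H_x^{-1}(U_j)$. Let $z_j^g$ be $z_j$ rounded down to a multiple of $2^{-g}/d$. Define
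$$\widehat H=\frac1d\sum_{j\le d}\Big(\mathbf 1_{[z_j^0,1]}-\sum_{g=1}^{M_j}(3/2)^g\,\mathbf 1_{[z_j^{g-1},z_j^g)}\Big).$$

Given $z_j$, the $j$th summand has mean $\mathbf 1_{[z_j,1]}$. The intervals in the inner sum are disjoint, so its integrated variance is at most $\sum_{g\ge1}(3/4)^g/d=3/d$. At each $y$, at most one of the indicators $\mathbf 1\{z_j\le y\}$ is random, and their average has mean $H_x(y)$. So $\widehat H$ is unbiased for $H_x$, with integrated variance at most $4/d^2$. Consequently,
$$\mathbb E\,\mathrm{CRPS}(\widehat H,Y)\le\mathbb E\,\mathrm{CRPS}(H_X,Y)+4/d^2 .$$

The sequence $(z_j^0)$ is nondecreasing. Given the $M_j$, the function $\widehat H$ therefore takes at most $4^d2^{\sum_jM_j}$ values. Since $\mathbb E(5/4)^{M_j}=2$, Markov's inequality gives $\mathbb P(\sum_jM_j>7d)\le2^{-d}$.

Apply conformal binning [1], with one bin for each value of $\widehat H$. Its band contains the empirical CDF $F^\star$ of the test point's bin, including the test outcome. By exchangeability, $F^\star$ is auto-calibrated. The thickness is at most the reciprocal of the size of that bin, so exchangeability also gives
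$$\mathbb E\,\Delta(\Pi)\le\frac{2^{9d}}{n+1}+2^{-d}\le2^{1-d}.$$

The empirical CDF minimizes the total CRPS within a bin among all functions. By exchangeability once more, $\mathbb E\,\mathrm{CRPS}(F^\star,Y)\le\mathbb E\,\mathrm{CRPS}(\widehat H,Y)$. Finally, $\mathrm{CRPS}^+(\Pi,Y)\le\mathrm{CRPS}(F^\star,Y)+2\Delta(\Pi)$. The cost is thus at most $4/d^2+6\cdot2^{-d}\lesssim(\log n)^{-2}$. ∎
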